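# Eigenvalue Distribution of Empirical Correlation Matrices for Matrix Cascades with Persistent Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix H theory models a multivariate signal by a hierarchy of random covariance matrices, each with its own time scale. Its known eigenvalue law assumes that the whole hierarchy is redrawn at every observation, so the time scales drop out. We treat the conditionally Gaussian model in which the levels stay constant on nested blocks of time. An exact duality moves the cascade from the space of assets to the time axis. Under convergence assumptions on the parameters, the S-transform of the limiting spectrum is a product of three factors, due to the true correlations, the slow levels and the fast levels. Slow Wishart and inverse Wishart levels, meaning those redrawn far fewer times than there are assets, are solved in closed form, however many there are. The two classes produce the poles and the zeros of the slow factor. We then consider self-similar cascades of either class whose depth tends to infinity, observed over a number of independent periods proportional to the number of assets. We find the normalization and the limiting spectrum below, at and above a freezing transition. For uncorrelated assets this spectrum has a power-law tail, even in the Wishart class, with a logarithmic correction in the frozen phase.

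## I. Introduction

A complex system is often observed through many simultaneous time series, and the first object computed from them is the empirical correlation matrix $C$. When the number $p$ of series is comparable to their length $T$, much of the spectrum of $C$ is noise. For independent Gaussian observations this noise follows the Marchenko–Pastur (MP) law [1], which described the bulk of stock market spectra in the 1990s [2].

Market covariances, however, fluctuate. Schmitt *et al.* [3] modeled them by a Wishart matrix. Matrix H theory [4] uses a cascade $\Sigma_0\to\Sigma_1\to\dots\to\Sigma_N$ of Wishart or inverse Wishart steps, with level $i$ evolving on a time scale $\tau_i$, as in turbulence. For this model de Moraes, Macêdo, Vasconcelos and Ospina [5] obtained the inverse resolvent

$$z(g)=\frac1g+\int\frac{\varepsilon}{1-qg\varepsilon}\,f_N(d\varepsilon),\tag{1}$$

where $\Sigma_0=\mathbf 1$, $q=p/T$, and $f_N$ is the law of the variance of one asset. The same equation governs the Student ensemble [6]. It fits recent S&P 500 data well, but with shape parameter $\beta=1.13$, whereas the returns give $\beta=9.57$.

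Equation (1) is derived by drawing a new cascade at every observation, and it contains none of the $\tau_i$. The question that motivates the theory therefore remains: what does a hierarchy of time scales do to the spectrum, and can the hierarchy be read from it?

Several neighboring problems are understood. For a single level, a random row covariance can be traded for a random column covariance [7]. Spectra are known for a given temporal covariance [8], for finite products of Wishart matrices and their inverses [9], and for assets driven by independent scalar cascades [10]. Matrix cascades have been studied in fixed dimension [11]. Large-dimensional spectra have been found for matrix perpetuities, which have no branching [12]. As far as we know, the spectrum generated by a branching cascade of covariance matrices has not been determined.

In this article we determine it for levels that are constant on nested blocks of time. There are three results.

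1. An exact duality transfers the cascade to the time axis (Theorem 1).
2. Under hypotheses (H1)–(H3) below, the limiting spectrum is given by a product formula (Theorem 2). It rests on a finite-size estimate that is uniform in the number of levels. It yields all limits that slow Wishart and inverse Wishart levels can produce (Corollary 4).
3. Self-similar cascades of diverging depth have three phases. We obtain the limiting spectrum in each, and its tail when $\Sigma_0=\mathbf 1$ (Theorem 5).

The finite-size estimate works with minors. Their link with the S-transform is familiar from Lyapunov exponents [13] and finite free probability [14]. Theorem 5 uses published results on scalar cascades, which are stated where needed.

Section II defines the model and proves the duality. Section III derives the eigenvalue distribution, and Sec. IV applies it to self-similar cascades. Section V discusses the two values of $\beta$ and the separation of noise from true correlations. Section VI concludes, and the tail asymptotics are proved in the Appendix.

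## II. Matrix H theory with time scales

A *multiplier* is a random real positive semidefinite $p\times p$ matrix $W$ whose law is invariant under orthogonal conjugation, with $\mathbb EW=\mathbf 1$ and $\xi:=W_{11}>0$ almost surely. Its *moment exponent* is

$$\zeta(s)=\log\mathbb E\,\xi^s\in(-\infty,\infty].$$

This function is convex and vanishes at $0$ and $1$. Hence it is nonpositive on $[0,1]$ and nonincreasing on $(-\infty,0]$.

Fix $N$ multiplier laws and integers $\tau_N\mid\tau_{N-1}\mid\dots\mid\tau_1\mid T$. At level $i$, cut $\{1,\dots,T\}$ into $K_i=T/\tau_i$ consecutive blocks of length $\tau_i$. Give each such block $v$ an independent multiplier $W_v$ with the $i$th law. If $v_i(t)$ is the block of level $i$ containing $t$, the returns and their empirical correlation matrix are

$$r_t=\Sigma_0^{1/2}W_{v_1(t)}^{1/2}\cdots W_{v_N(t)}^{1/2}\eta_t,\qquad C=\frac1T\sum_{t=1}^Tr_tr_t^\top.\tag{2}$$

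Here $\Sigma_0$ is deterministic and positive definite. Throughout, the $\eta$'s are independent standard Gaussian vectors or scalars, and $G$ is a matrix with independent standard Gaussian entries.

By invariance, the covariance at level $i$ is conditionally distributed as $\Sigma_{i-1}^{1/2}W\Sigma_{i-1}^{1/2}$. At each fixed time, (2) is thus the model of Ref. [4]. Equation (1) is the case $\tau_1=\dots=\tau_N=1$.

Let $\Delta_k$ be the leading $k\times k$ principal minor of $W$. We say that $W$ has the *Bartlett property* if, for $k\le p$, $\Delta_k$ is distributed as a product $d_0\cdots d_{k-1}$ of independent variables with the following laws. The law of $d_j$ is that of $\xi$ reweighted by $\xi^{-j/2}$, except that $d_j=0$ if $\zeta(-j/2)=\infty$. Both classes of H theory have this property [15]. Below, $\gamma_a$ is a standard gamma variable of shape $a$, with $\gamma_a=0$ for $a\le0$.

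### A. Wishart class

Here $2\beta W$ is a standard Wishart matrix with $2\beta$ degrees of freedom, where $2\beta\in\mathbb N$ or $2\beta>p-1$. Then

$$d_j=\frac{\gamma_{\beta-j/2}}\beta,\qquad\zeta(s)=\log\frac{\Gamma(\beta+s)}{\beta^s\,\Gamma(\beta)}\quad(s>-\beta).\tag{3}$$

### B. Inverse Wishart class

Here $2\beta W^{-1}$ is a standard Wishart matrix with $2\beta+p+1$ degrees of freedom, where $\beta>0$. Then

$$d_j=\frac\beta{\gamma_{\beta+1+j/2}},\qquad\zeta(s)=\log\frac{\beta^s\,\Gamma(\beta+1-s)}{\Gamma(\beta+1)}\quad(s<\beta+1).\tag{4}$$

### C. Duality between assets and time

For $n\le p$, let $W^{(n)}$ be the $n\times n$ corner of $W$. For $n>p$, let it be an $n\times n$ multiplier whose corner has the law of $W$, if one exists. In the inverse Wishart class, and in the Wishart class with $2\beta\in\mathbb N$, we take the member of the same class with the same $\beta$, which works for every $n$.

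For a set $I$ of times, let $R_I$ be the matrix with columns $r_t$, $t\in I$.

**Theorem 1.** *Suppose that $W_v^{(|I\cap v|)}$ exists for every block $v$, as it does whenever $|I|\le p$. Let $\widetilde W_v$ be independent matrices with these laws, and let $B_i$ be the direct sum of the $\widetilde W_v^{1/2}$ over the blocks of level $i$. Then*

$$R_I\overset d=\Sigma_0^{1/2}\,G\,B_1B_2\cdots B_N,\tag{5}$$

*with $G$ independent of the $B_i$.*

*Proof.* Consider first one multiplier, $\widetilde W\overset d=W^{(n)}$, and a $p\times n$ matrix $G$. Let $\Theta$ be a $p\times n$ matrix with singular values $s_j$. The characteristic functions of $W^{1/2}G$ and $G\widetilde W^{1/2}$ at $\Theta$ are

$$\mathbb E\,e^{-\frac12\operatorname{tr}\Theta\Theta^\top W}\quad\text{and}\quad\mathbb E\,e^{-\frac12\operatorname{tr}\Theta^\top\Theta\widetilde W}.$$

By invariance, both equal $\mathbb E\exp(-\frac12\sum_{j\le\min(p,n)}s_j^2W_{jj})$. So $W^{1/2}G\overset d=G\widetilde W^{1/2}$.

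Now suppose that levels $i+1,\dots,N$ have been brought to the form $GB_{i+1}\cdots B_N$. The product $B_{i+1}\cdots B_N$ is block diagonal with respect to level $i$. Level $i$ therefore multiplies the columns of $G$ in each block $v$ by $W_v^{1/2}$ on the left. Applying the identity independently in each block produces $B_i$. ∎

We call $A=(B_1\cdots B_N)^\top(B_1\cdots B_N)$ the *dual matrix*. For a single time, (5) is the color-flavor transformation used in Refs. [4, 5].

Taking determinants gives the law of every minor of the data. Let $\Sigma_0=\operatorname{diag}(\sigma_j)$, let $I'$ be a set of $k$ assets, and let $I$ be a set of $k$ times. Then

$$(\det R_{I',I})^2\overset d=\prod_{j\in I'}\sigma_j\;\prod_{j=1}^k\chi_j^2\;\prod_v\Delta_{|I\cap v|}(W_v).\tag{6}$$

The factors are independent, and $v$ runs over the blocks of all levels.

## III. Eigenvalue distribution of empirical correlation matrices

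For a probability measure $\mu\ne\delta_0$ on $[0,\infty)$, put

$$\Psi_\mu(z)=\int\frac{z\lambda}{1+z\lambda}\,\mu(d\lambda),\qquad S_\mu(-w)=\frac{1-w}w\,\Psi_\mu^{-1}(w),$$

for $z>0$ and $0<w<1-\mu(\{0\})$. The function $S_\mu$ is Voiculescu's S-transform. By analyticity, its values on any interval determine $\mu$.

We let $p\to\infty$ and allow every other parameter to depend on $p$. Call the first $m$ levels *slow* and the others *fast*. Either group may be empty. Put $K=K_m$, or $K=1$ if $m=0$, and define

$$J_p(w)=\frac2p\sum_{i\le m}K_i\,\zeta_i\Big(-\frac{wp}{2K_i}\Big),\qquad 0\le w\le1.\tag{7}$$

This function is nonnegative, nondecreasing and convex.

Choose an integer $\tau$ that divides $T/K$ and is a multiple of all fast time scales. Cut time into $M=T/\tau$ *cells* of length $\tau$. We assume that $W^{(\tau_i)}$ exists for each fast level, so that the fast levels on one cell have a $\tau\times\tau$ dual matrix $A$. Given a normalization $c_p>0$, let $\alpha=(\alpha_1\ge\alpha_2\ge\cdots)$ be the eigenvalues of $c_pA/\tau$, padded with zeros.

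The hypotheses are as follows.

- **(H1)** $\operatorname{tr}\Sigma_0=p$, and the eigenvalue distribution of $\Sigma_0$ converges weakly to a law $\mu_0$ on $(0,\infty)$.
- **(H2)** The slow levels have the Bartlett property and $K/p\to0$. For some $w_0\in(0,1]$, $J_p$ converges pointwise on $[0,w_0)$ to a finite function $J$.
- **(H3)** $p/M\to Q\in(0,\infty)$. The sequence $\alpha$ converges in law in $\ell^1$ to a limit $\alpha^\infty$ that is not almost surely zero, and $\sum_j\min(1,\alpha_j)$ is uniformly integrable.

If there are no fast levels, we take $\tau=c_p=1$, so that $\alpha=(1,0,\dots)$, and we also allow $Q=0$.

Let $w_*=\min\big(w_0,\;Q^{-1}\mathbb E\,\#\{j:\alpha_j^\infty>0\}\big)$. For $0<w<w_*$, let $y(w)$ be the unique positive solution of

$$w=\mathbb E\sum_j\frac{y\,\alpha_j^\infty}{1+Qy\,\alpha_j^\infty}.\tag{8}$$

**Theorem 2.** *Under (H1)–(H3), the eigenvalue distribution of $c_pC$ converges weakly, in probability, to a deterministic law $\rho$. On $(0,w_*)$ the function $J$ is differentiable, and*

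$$S_\rho(-w)=S_{\mu_0}(-w)\;e^{J'(w)}\;\frac{y(w)}w.\tag{9}$$

Since $J_p'(w)=-\sum_{i\le m}\zeta_i'(-wp/2K_i)$, the slow levels enter through the slopes of their one-asset moment exponents. The orders at which these are evaluated are set by the time scales.

### A. An estimate uniform in the number of levels

In this subsection all levels are slow. Let $a_1,\dots,a_T\ge0$ be deterministic weights of period $T/K$, with $\sum_ta_t\le1$, and put $C_a=\sum_ta_tr_tr_t^\top$. Write $e_k$ for the $k$th elementary symmetric function of a sequence, or of the eigenvalues of a matrix. For $z>0$ define

$$h_k=z^kk!\,e_k(\Sigma_0)\,e_k(a),\qquad\mathcal L(z)=\max_{0\le k\le p}\big[\log h_k-pJ_p(k/p)\big].\tag{10}$$

**Proposition 3.** *Suppose that all levels have the Bartlett property, $\operatorname{tr}\Sigma_0=p$ and $K\le p$. Then, with an absolute constant $c$,*

$$\mathbb E\,\big|\log\det(\mathbf 1+zC_a)-\mathcal L(z)\big|\le c\,\delta,\qquad\delta=K\log\Big(2+\frac{(1+z)p}K\Big).$$

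*Proof.* We first bound the minors of one multiplier:

$$\log\mathbb E\Delta_k\le-2\zeta\big(-\tfrac12(k-2)_+\big),\qquad\mathbb E\log\Delta_k\ge-2\zeta\big(-\tfrac12k\big).\tag{11}$$

The first bound is trivial if $k\le1$ or $\Delta_k=0$. Otherwise, the sum $\sum_{j<k}[\zeta(1-j/2)-\zeta(-j/2)]$ telescopes to

$$\log\mathbb E\Delta_k=\zeta(1)+\zeta(\tfrac12)-\zeta\big(-\tfrac{k-2}2\big)-\zeta\big(-\tfrac{k-1}2\big),$$

and the bound follows from the sign and monotonicity of $\zeta$. The second bound is trivial if $\zeta(-k/2)=\infty$. Otherwise telescoping gives $\mathbb E\Delta_k^{-1/2}=e^{\zeta(-k/2)}$, and Jensen's inequality applies.

Next, $ke_k\le e_1e_{k-1}$ gives $h_k\le(zp/k)\,h_{k-1}$. For $0\le l\le\min(k,2K)$, therefore,

$$h_k\le\frac{(zp)^l}{l!}\,h_{k-l}\le e^{2K}\Big(1+\frac{zp}{2K}\Big)^{2K}h_{k-l}\le e^{O(\delta)}h_{k-l}.\tag{12}$$

By invariance we may take $\Sigma_0$ diagonal. We have $\det(\mathbf 1+zC_a)=\sum_kz^ke_k(C_a)$, and the Cauchy–Binet formula gives

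$$e_k(C_a)=\sum_{|I|=|I'|=k}\Big(\prod_{t\in I}a_t\Big)(\det R_{I',I})^2.\tag{13}$$

*Upper bound.* The function $x\mapsto\zeta_i(-\frac12(x-2)_+)$ is convex and nondecreasing, and $K_i\le K$. For any $I$ of size $k$, summing over the blocks of level $i$ gives

$$\sum_v\zeta_i\big(-\tfrac12(|I\cap v|-2)_+\big)\ge K_i\,\zeta_i\Big(-\frac{(k-2K)_+}{2K_i}\Big).$$

By (6), (11) and (13), $z^k\,\mathbb Ee_k(C_a)\le h_k\exp[-pJ_p((k-2K)_+/p)]$. By (12) this is at most $e^{\mathcal L+O(\delta)}$. Since $\log(p+1)\le\delta$, summation over $k$ yields

$$\log\mathbb E\det(\mathbf 1+zC_a)\le\mathcal L+O(\delta).$$

*Lower bound.* Round a maximizer in (10) down to a multiple $k=Kl$ of $K$. By (12) and the monotonicity of $J_p$, this costs $O(\delta)$.

In (13), keep only the sets $I$ with exactly $l$ points in each of the $K$ finest blocks. Such a set has exactly $k/K_i$ points in every block of level $i$. The total weight of these sets is $e_l(a')^K$, where $a'$ is one period of $a$. The sequence $e_j(a')$ is log-concave by Newton's inequalities, so

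$$e_k(a)=\sum_{l_1+\dots+l_K=k}\prod_{j=1}^Ke_{l_j}(a')\le\binom{k+K}Ke_l(a')^K\le e^{O(\delta)}e_l(a')^K.$$

Apply the concavity of the logarithm to the retained weighted sum. Using (6), (11) and $\mathbb E\log\chi_j^2\ge\log j-2/j$, we get

$$\mathbb E\log\big[z^ke_k(C_a)\big]\ge\log h_k-pJ_p(k/p)-O(\delta)\ge\mathcal L-O(\delta).$$

Thus $X=\log\det(\mathbf 1+zC_a)-\mathcal L$ satisfies $\mathbb EX\ge-O(\delta)$ and $\mathbb EX_+\le\log(1+\mathbb Ee^X)=O(\delta)$. Finally, $\mathbb E|X|=2\,\mathbb EX_+-\mathbb EX=O(\delta)$. ∎

The errors of different levels do not add up, because the single shift $k\to k-2K$ absorbs all of them. This is why $N$ does not appear in $\delta$.

### B. Proof of Theorem 2

Apply Theorem 1 to the fast levels in each cell, and diagonalize the dual matrices using the rotation invariance of $G$. This gives

$$c_pC\overset d=\sum_ta_t\,\tilde r_t\tilde r_t^\top.\tag{14}$$

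The $\tilde r_t$ are the returns of the model with only the slow levels. The weights are independent of them, and those of different cells are independent copies of $\alpha/M$.

In Steps 1–3 we replace $\alpha_j$ by $\min(\alpha_j,u)$ for a fixed $u\ge1$, and do the same for $\alpha^\infty$. Then $\|\alpha\|_1$ is uniformly integrable, so there is a coupling with $\mathbb E\|\alpha-\alpha^\infty\|_1\to0$.

*Step 1: deterministic weights.* Let $F_\alpha(x)=\#\{j:\alpha_j>x\}$. For decreasing sequences, $\|\alpha-\alpha'\|_1=\int_0^\infty|F_\alpha-F_{\alpha'}|\,dx$. Hence $\Pi_p:=\mathbb EF_\alpha$ converges in $L^1(dx)$ to $\Pi:=\mathbb EF_{\alpha^\infty}$.

Each of the $K$ finest slow blocks contains $n=M/K\to\infty$ cells. By the coupling, the law of large numbers and dominated convergence, the average of $n$ independent copies of $F_\alpha$ tends to $\Pi$ in expected $L^1$ norm. The function $\lfloor n\Pi_p\rfloor/n$ also tends to $\Pi$ in $L^1$.

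Sort the weights inside each of these blocks, which does not change the law of (14). Let $\bar a$ be the periodic sequence for which the numbers $M\bar a_t$ in one block are decreasing and have counting function $\lfloor n\Pi_p\rfloor$. Then $\mathbb E\sum_t|a_t-\bar a_t|\to0$.

On positive semidefinite matrices, $\log\det(\mathbf 1+z\,\cdot\,)$ is $z$-Lipschitz in trace norm, and $\mathbb E|\tilde r_t|^2=p$. Replacing $a$ by $\bar a$ therefore changes the log-determinant by $o(p)$ in mean. The total weight of $\bar a$ is bounded, so Proposition 3 applies after a rescaling of $z$. With $\mathcal L$ built from $\bar a$,

$$\tfrac1p\log\det(\mathbf 1+zc_pC)-\tfrac1p\mathcal L(z)\to0\quad\text{in }L^1.\tag{15}$$

*Step 2: the terms of $\mathcal L$.* Let $x_t\ge0$, and let $k\ge1$ be smaller than the number of positive $x_t$. Then

$$0\le\inf_{y>0}\Big[\sum_t\log(1+yx_t)-k\log y\Big]-\log e_k(x)\le\log(4k+2).\tag{16}$$

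Indeed, $e_k(x)y^k/\prod_t(1+yx_t)$ is the probability that a sum of independent Bernoulli variables equals $k$. At the minimizing $y$ this sum has mean $k$, and an integer mean is a mode [16]. By Markov's inequality, the values $0,\dots,2k$ carry probability at least $1/2$. This proves (16).

We apply (16) to the eigenvalues of $\Sigma_0$ and to $p\bar a$. In the two cases, $p^{-1}\sum_t\log(1+yx_t)$ converges to

$$\int\log(1+y\lambda)\,\mu_0(d\lambda)\qquad\text{and}\qquad\int_0^\infty\frac{y\,\Pi(x)}{1+Qyx}\,dx.$$

All these functions are convex in $\log y$. The derivatives of the two limits with respect to $\log y$ are $\Psi_{\mu_0}(y)$ and the right side of (8), and both are strictly increasing. So if $k/p\to w\in(0,w_*)$, the normalized infima converge. The limiting minimizers are $\Psi_{\mu_0}^{-1}(w)$ and $y(w)$.

With Stirling's formula, it follows that

$$\tfrac1p\log h_k-J_p(k/p)\to w\log z+H(w),$$

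where $H+J$ is differentiable and

$$(H+J)'(w)=\log w-\log\Psi_{\mu_0}^{-1}(w)-\log y(w).\tag{17}$$

By Newton's inequalities, $k!\,e_k(\bar a)$ and $e_k(\Sigma_0)$ are log-concave in $k$. The expression maximized in (10) is therefore concave in $k$. The limit $H$ is strictly concave, because $\Psi_{\mu_0}^{-1}$ is strictly increasing.

*Step 3: the limit law.* Fix $w\in(0,w_*)$, and choose $z$ so that $-\log z$ is a supergradient of $H$ at $w$. By concavity, the maximizers in (10) satisfy $k/p\to w$. Hence $\mathcal L(z)/p\to w\log z+H(w)$. As $w$ varies, these $z$ fill an interval.

The mean of $p^{-1}\operatorname{tr}(c_pC)$ is bounded. So the eigenvalue distributions are tight, and their integrals of $\log(1+z\lambda)$ pass to subsequential limits. These integrals, on an interval of $z$, determine a measure. By (15), the eigenvalue distributions converge in probability to a deterministic $\rho$.

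Moreover, (15) gives

$$\int\log(1+z'\lambda)\,\rho(d\lambda)\ge w\log z'+H(w)\quad\text{for all }z'>0,$$

with equality at $z'=z$. Differentiating at $z$ gives $\Psi_\rho(z)=w$. Since $\Psi_\rho$ is strictly increasing, the supergradient is unique. Thus $H$ and $J$ are differentiable, and (17) becomes (9).

*Step 4: removing the truncation.* Without fast levels there is nothing to remove. Otherwise, truncation changes (14) by a matrix of expected rank at most $M\,\mathbb EF_\alpha(u)$. By (H3), this is at most $\epsilon(u)p$ for large $p$, where $\epsilon(u)\to0$ as $u\to\infty$.

By interlacing, the truncated limits form a Cauchy family, and the untruncated eigenvalue distribution converges to their limit. The solutions of (8) converge monotonically, and $w_*$ does not depend on $u$. So (9) passes to the limit. ∎

### C. A fixed hierarchy

Let $N$, the $\tau_i$ and the $\beta_i$ be fixed, with $2\beta_i\in\mathbb N$ for Wishart levels. Let $\Sigma_0=\mathbf 1$ and $p/T\to q>0$. We take all levels fast, $\tau=\tau_1$ and $c_p=1$. The resolvent of $\rho$ at $-1/\Psi_\rho^{-1}(w)$ is then $g=-y(w)$, and (9) reads

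$$z(g)=\frac1g+\int\frac{\varepsilon}{1-qg\varepsilon}\,\nu(d\varepsilon),\tag{18}$$

where $\nu$ is the mean eigenvalue distribution of $A$.

Each diagonal entry of $A$ is distributed as a product of $N$ independent scalar multipliers, so it has law $f_N$. Equation (1) thus uses the diagonal of the dual matrix, and Eq. (18) uses its eigenvalues. By Schur's majorization theorem, $\int\phi\,d\nu\ge\int\phi\,df_N$ for every convex $\phi$. The background seen by the spectrum is always at least as dispersed as the one seen by the returns.

### D. Slow Wishart and inverse Wishart levels

Define the *strength* of a slow level by

$$q_i=\frac{p\,\tau_i}{2\beta_iT}.$$

**Corollary 4.** *Assume (H1), (H3) and $K/p\to0$, and let every slow level be Wishart or inverse Wishart.*

*(a) Suppose that the strengths in the two classes, each sorted decreasingly, converge termwise to $(q_j^{\rm W})$ and $(q_j^{\rm I})$. Suppose also that $\sum_iq_i$ has a finite limit, written as $\theta+\sum_j(q_j^{\rm W}+q_j^{\rm I})$. Then (9) holds for small $w$, with*

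$$e^{J'(w)}=e^{\theta w}\prod_j\frac{1+q_j^{\rm I}w}{1-q_j^{\rm W}w}.\tag{19}$$

*(b) If $\sum_iq_i\to\infty$, the eigenvalue distribution of $c_pC$ converges to $\delta_0$.*

*Every sequence of such models has a subsequence of type (a) or (b). Every $\theta\ge0$ and every pair of nonnegative, decreasing, summable sequences occurs in (19).*

*Proof.* We have $J_p'(w)=-\sum_i\zeta_i'(-\beta_iq_iw)$. The digamma function $\psi$ satisfies

$$\log x-1/x\le\psi(x)\le\log x\le\psi(x+1)\le\log x+1/x.$$

By (3) and (4), the $i$th term of $J_p'$ is at least $-\log(1-q_iw)$ for a Wishart level and at least $\log(1+q_iw)$ for an inverse Wishart level. When $q_iw\le1/2$, it exceeds this value by at most $2/\beta_i$.

In case (a), $\sum_i1/\beta_i\le(2K/p)\sum_iq_i\to0$. Each logarithm equals $q_iw+O(q_i^2)$, and the $j$th largest strength is $O(1/j)$. Dominated convergence gives (H2) and (19).

In case (b), $J_p'(w)\ge\log(1+w\sum_iq_i)$ wherever $J_p$ is finite, so $J_p(w)\to\infty$ for every $w>0$. Since $h_k\le(\mathrm{const}\cdot zp)^k/k!$, we get $\mathcal L(z)/p\to0$. Steps 1 and 4 give the limit $\delta_0$.

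The statement on subsequences follows by a diagonal argument. To realize given parameters, use a growing number of the prescribed strengths, and add many weak levels of total strength $\theta$. The required $\beta_i$ tend to infinity uniformly, so rounding them to half-integers does not affect the limit. ∎

The right side of (19) is the general Edrei–Thoma function of the theory of total positivity [17]. Its poles are positive and its zeros negative, so they cannot cancel. The slow factor therefore determines the number of levels of nonvanishing strength, and the class and strength of each. Without fast levels, the last factor of (9) is the MP factor $1/(1-Qw)$.

## IV. Application to self-similar cascades

The analogy with turbulence calls for infinitely many levels of equal intensity. Fix an integer $b\ge2$ and one multiplier law, either Wishart with $2\beta\in\mathbb N$ or inverse Wishart with $\beta>0$. Use it at all $N$ levels, with $\tau_i=b^{N-i}$ and $T=Mb^N$.

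Put $\varphi(s)=\zeta(s)-(s-1)\log b$. This function is strictly convex, with $\varphi(0)=\log b$ and $\varphi(1)=0$. It diverges at the right end of its domain. Define an exponent $\kappa$ and a normalization $c_N$ as follows.

| Phase | Condition | Exponent $\kappa$ | Normalization $c_N$ |
|---|---|---|---|
| weak | $\varphi'(1)<0$ | root $\kappa>1$ of $\varphi(\kappa)=0$ | $1$ |
| critical | $\varphi'(1)=0$ | $1$ | $N^{1/2}$ |
| frozen | $\varphi'(1)>0$ | root $\kappa\in(0,1)$ of $\varphi(\kappa)=\kappa\varphi'(\kappa)$ | $N^{3/(2\kappa)}e^{-N\varphi'(\kappa)}$ |

These are the phases of a directed polymer on a tree [18]. In the frozen phase $\varphi'(\kappa)<0$, so $c_N$ is always nondecreasing.

The inverse Wishart class is critical when $\log\beta-\psi(\beta)=\log b$ and frozen for smaller $\beta$. For $b=2$ the critical value is $\beta\approx0.85$. The Wishart class is weak except at $(2\beta,b)=(1,2)$, where it is frozen.

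**Theorem 5.** *Let $p\to\infty$ and $N\to\infty$ at any relative rate, with $p/M\to Q\in(0,\infty)$, and assume (H1). Then (H3) holds with all levels fast, $\tau=b^N$ and normalization $c_N$. The law of $\alpha^\infty$ depends only on $b$, $\beta$ and the class.*

*Consequently, the eigenvalue distribution of $c_NC$ converges in probability to the law $\rho\ne\delta_0$ given by (9) with $J=0$. If $\Sigma_0=\mathbf 1$, then as $\lambda\to\infty$,*

$$\rho\big((\lambda,\infty)\big)\sim c\,Q^{\kappa-1}\lambda^{-\kappa}\times\begin{cases}1&\text{in the weak and critical phases,}\\ \log\lambda&\text{in the frozen phase,}\end{cases}\tag{20}$$

*where $c>0$ does not depend on $Q$.*

Here $T/p\to\infty$, so the noise survives arbitrarily frequent sampling. Outside the weak phase $c_N\to\infty$, and the spectrum of $C$ itself collapses to $\delta_0$. We prove (H3) in this section and (20) in the Appendix.

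Let $\alpha^{(N)}$ be the eigenvalues of $c_NA/b^N$ on one cell. For $d$ assets and $\Sigma_0=\mathbf 1$, Theorem 1 gives

$$Z_N:=c_Nb^{-N}\sum_{t\le b^N}r_tr_t^\top\overset d=\sum_j\alpha_j^{(N)}\eta_j\eta_j^\top,\tag{21}$$

with the same $\alpha^{(N)}$ for every $d$. Let $Y_N$ denote the case $d=1$. Then $x^\top Z_Nx\overset d=Y_N$ for every unit vector $x$.

We shall use three elementary facts. First, $\vartheta=\lim c_{N+1}/(bc_N)$ satisfies

$$b\,\vartheta^s\,\mathbb E\xi^s=1\quad\text{for }s=\kappa\text{ and for }s=\min(\kappa,1).\tag{22}$$

Second, $\Delta_2<W_{11}W_{22}$ almost surely. By the Cauchy–Schwarz inequality and continuity,

$$b\,\vartheta^s\,\mathbb E\Delta_2^{s/2}<1\quad\text{for }s\text{ near either of these two values.}\tag{23}$$

Third, let $U$ be a convex combination of identically distributed variables $U_i\ge0$. By Jensen's inequality, for every $s>0$,

$$\mathbb EU^s\text{ lies between }\mathbb EU_1^s\text{ and }(\mathbb EU_1)^s.\tag{24}$$

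### A. One asset

For $d=1$ we have $Y_N=c_N\sum_t\omega_t\eta_t^2$, where $\omega_t=b^{-N}\prod_i\xi_{v_i(t)}$ is a scalar Mandelbrot cascade. Here $\log\xi$ has a density, and $\zeta$ is finite on a neighborhood of $[0,\max(\kappa,1)]$. Under these conditions the following results are known.

- **Weak phase.** The sum $\sum_t\omega_t$ converges in $L^1$ [19]. Also $\max_t\omega_t\to0$ in probability, since $\mathbb E\sum_t\omega_t^s\to0$ for $1<s<\kappa$.
- **Critical phase.** The sum $c_N\sum_t\omega_t$ converges in probability to a positive limit [20], and $N^{3/2}\max_t\omega_t$ is tight [21].
- **Frozen phase.** The point process $\{c_N\omega_t\}$ converges in law on $(0,\infty)$ to a nonempty point process, and $\sum_t(c_N\omega_t)^s$ is tight for every $s>\kappa$ [22].

In the first two phases, the conditional variance $2c_N^2\sum_t\omega_t^2$ of $Y_N$ tends to zero in probability. In the third, take $\kappa<s<1$. The points below $\epsilon$ contribute to $Y_N$ a conditional mean of at most $\epsilon^{1-s}\sum_t(c_N\omega_t)^s$, and the number and sizes of the remaining points are tight.

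In all three phases, therefore, $Y_N$ converges in law to a nonzero variable $Y$. It solves $Y\overset d=\vartheta\sum_{j\le b}\xi_jY_j$, with independent copies on the right. Nonzero nonnegative solutions of this equation satisfy

$$\mathbb P(Y>x)\sim c'x^{-\kappa}\ \ \text{(weak, critical)},\qquad\mathbb P(Y>x)\sim c'x^{-\kappa}\log x\ \ \text{(frozen)},\tag{25}$$

with $c'>0$. The weak case is due to Guivarc'h and Liu [23], and the critical case to Buraczewski [24]. In the frozen case, Durrett and Liggett [25] show that $1-\mathbb Ee^{-sY}$ is asymptotic to a positive multiple of $s^\kappa\log(1/s)$ as $s\to0$, and Karamata's Tauberian theorem gives (25).

We also need a bound uniform in $N$. By tightness, choose $x_0$ with $\mathbb P(Y_N>x_0)\le1/4$ for all $N$. The variable $Y_{N+k}$ stochastically dominates $\sum_v\omega_vY_N^{(v)}$. Here $v$ runs over the $b^k$ blocks of level $k$, the $\omega_v$ are the cascade weights at depth $k$, and the $Y_N^{(v)}$ are independent copies of $Y_N$.

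We have $\mathbb E|\log\omega_v|\le Lk$ for a constant $L$. By Markov's inequality, with probability at least $1/2$, at least half of the $\omega_v$ are at least $e^{-4Lk}$. Writing $\pi_k=\mathbb P(Y_N>x_0e^{4Lk})$, we obtain

$$\tfrac12\big[1-(1-\pi_k)^{b^k/2}\big]\le\tfrac14,$$

and so $\pi_k\le2b^{-k}$. Thus $\sup_N\mathbb EY_N^\epsilon<\infty$ for some $\epsilon\in(0,1)$. By (21) and (24),

$$\sup_N\mathbb E\|\alpha^{(N)}\|_1^\epsilon<\infty.\tag{26}$$

### B. Compactness of the dual spectra

Let $t_k(\cdot)$ be the sum of all eigenvalues, or entries, except the $k$ largest. Put $X_N=\sum_j\min(1,\alpha_j^{(N)})$. We claim that $\alpha^{(N)}$ is tight in $\ell^1$ and that each moment of $X_N$ is bounded in $N$.

In the Wishart class, $A$ has rank at most $2\beta b$, and the claim follows from (26).

In the inverse Wishart class, for every deterministic positive semidefinite $D$,

$$\mathbb E\,t_{l+k}\big(\widetilde W^{1/2}D\widetilde W^{1/2}\big)\le\frac{\beta}{\beta+k/2}\,t_l(D).\tag{27}$$

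To see this, let $D'$ be $D$ with its $l$ largest eigenvalues set to zero. By interlacing, the left side is at most $\mathbb E\,t_k(D'^{1/2}\widetilde WD'^{1/2})$. Write $\widetilde W$ as a positive semidefinite matrix of rank $k$ plus the Schur complement $V$ of its $k\times k$ corner, padded with zeros. Interlacing again gives the bound $\mathbb E\operatorname{tr}(D'V)$. Finally, invariance and (4) give $\mathbb EV\preceq(\mathbb Ed_k)\mathbf 1$, with $\mathbb Ed_k=\beta/(\beta+k/2)$.

The dual matrix of depth $N$ has the eigenvalues of a direct sum of $b$ matrices $\widetilde W^{1/2}D\widetilde W^{1/2}$. Each $D$ has the eigenvalues of an independent dual matrix of depth $N-1$.

Apply (27) through the top $n$ levels, conditionally on the lower ones. This discards at most $k(b+\dots+b^n)\le kb^{n+1}$ eigenvalues and gains a factor $O(k^{-n})$. Jensen's inequality and (26) then give, uniformly in $N$,

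$$\mathbb E\big[t_{kb^{n+1}}(\alpha^{(N)})^\epsilon\big]=O_n(k^{-n\epsilon}).$$

Together with (26), this proves tightness in $\ell^1$. Since $X_N\le kb^{n+1}+t_{kb^{n+1}}(\alpha^{(N)})$, it also gives

$$\mathbb P(X_N>kb^{n+1}+1)=O_n(k^{-n\epsilon}).$$

As $n$ is arbitrary, the claim follows.

### C. Uniqueness of the limit

Fix $d\ge2$ and a positive semidefinite $d\times d$ matrix $\Theta$. For a block $v$ of level $k$, let $P_v=W_{v_1}^{1/2}\cdots W_{v_k}^{1/2}$ be the product along its ancestry. Let $\lambda_1(v)\ge\dots\ge\lambda_d(v)$ be the eigenvalues of $P_v^\top\Theta P_v$. Decomposing the cell at level $k$ gives

$$\operatorname{tr}(\Theta Z_N)=\frac{c_N}{b^kc_{N-k}}\sum_{l=1}^d\sum_v\lambda_l(v)\,Y_{v,l}.$$

For each fixed $l$, the $Y_{v,l}$ are independent copies of $Y_{N-k}$, independent of the $P_v$. As $N\to\infty$, the $l$th term therefore converges in law to $\vartheta^k\sum_v\lambda_l(v)Y_v$.

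For $l\ge2$ we have $\lambda_l(v)^2\le\|\Theta\|^2e_2(P_vP_v^\top)$. By invariance, each principal $2\times2$ minor of $P_vP_v^\top$ is distributed as a product of $k$ independent copies of $\Delta_2$. Take $s$ slightly below $\min(\kappa,1)$, so that $\mathbb EY^s<\infty$. Subadditivity of $x\mapsto x^s$ and (23) give

$$\mathbb E\Big(\vartheta^k\sum_v\lambda_l(v)Y_v\Big)^s\le\mathrm{const}\cdot\big(b\,\vartheta^s\,\mathbb E\Delta_2^{s/2}\big)^k\xrightarrow[k\to\infty]{}0.$$

So, for a large fixed $k$ and all large $N$, the law of $\operatorname{tr}(\Theta Z_N)$ is as close as we wish, in the Prokhorov metric, to the limit law of the term $l=1$. These laws form a Cauchy sequence and hence converge.

By (21), all subsequential limits $\alpha^\infty$ give the same Laplace transform, and so the same law, to $Z=\sum_j\alpha_j^\infty\eta_j\eta_j^\top$. This holds in every dimension $d$.

These laws determine the law of $\alpha^\infty$. Indeed, the nonzero eigenvalues of $Z/d$ are those of the matrix with entries $\sqrt{\alpha_i^\infty\alpha_j^\infty}\,\eta_i^\top\eta_j/d$. Its conditional mean square Hilbert–Schmidt distance from $\operatorname{diag}(\alpha^\infty)$ is at most $2\|\alpha^\infty\|_1^2/d$, which vanishes as $d\to\infty$.

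Thus $\alpha^{(N)}$ converges in law in $\ell^1$. The limit is nonzero because $Y$ is. With the moment bounds on $X_N$, this proves (H3). ∎

## V. Discussion

### A. The two values of β

Equation (18) shows that a fit of Eq. (1) to a persistent cascade should not return the $\beta$ of the returns. The size of the effect can be estimated from the variance of the spectrum, which is $q\int\varepsilon^2d\nu$.

Take two Wishart levels with a common $n=2\beta$, as in Ref. [5]. The identity $\mathbb E\operatorname{tr}(D\widetilde W)^2=(1+1/n)\operatorname{tr}D^2+(\operatorname{tr}D)^2/n$, applied at both levels, gives

$$\int\varepsilon^2\,d\nu=\Big(1+\frac1n\Big)\Big(1+\frac{\tau_2+1}n\Big)+\frac{\tau_1}n+\frac2{n^2}.$$

Equation (1) would interpret this number as $(1+1/\beta_{\rm eff})^2$.

Take $n=19$, the admissible value nearest to $2\times9.57$. Take $\tau_2=18$ days, the variance window selected in Ref. [5]. Then $\beta_{\rm eff}=1.34$ for $\tau_1=18$, and $\beta_{\rm eff}=1.00$ for $\tau_1=36$. The reported value $1.13$ lies between them.

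This is a comparison of second moments, not a new fit to the data. It shows that persistence over a few weeks is enough to produce a discrepancy of the observed size.

### B. Separating noise from true correlations

A single spectrum does not in general separate the factors of (9), but two spectra do. Assume the setting of Corollary 4(a), with $c_p=1$ and $\mathbb E\|\alpha^\infty\|_1=1$. Let $T/2$ be a multiple of $\tau_1$ and $\tau$, and let $\rho'$ be the limiting spectrum of the first half of the sample.

Write $\mathcal N(w)=e^{J'(w)}y(w)/w$ for the noise factor, so that $\mathcal N(0^+)=1$. Halving $T$ doubles $Q$ and every $q_i$. By (8) and (19), this replaces $\mathcal N(w)$ by $\mathcal N(2w)$ and leaves $S_{\mu_0}$ unchanged. The ratio $S_{\rho'}(-w)/S_\rho(-w)=\mathcal N(2w)/\mathcal N(w)$ telescopes, so for small $w$,

$$S_{\mu_0}(-w)=S_\rho(-w)\prod_{k\ge1}\frac{S_\rho(-2^{-k}w)}{S_{\rho'}(-2^{-k}w)}.$$

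The true spectrum is thus determined by two observable limiting spectra, without knowledge of the number of levels, their classes or their parameters. We have not studied the finite-sample error of this formula.

## VI. Conclusions

We have obtained the eigenvalue distribution of matrix H theory with its time scales retained. Fast levels act through the eigenvalues of a dual matrix on the time axis. Slow levels act through their moment exponents, and the Wishart and inverse Wishart classes appear as the poles and zeros of one function.

At infinite depth the spectrum undergoes a freezing transition. For uncorrelated assets, both classes then have power-law tails. The stretched-exponential tail found for the Wishart class in Ref. [5] does not survive in this limit.

Our results concern the limiting distribution of eigenvalues for conditionally Gaussian returns and nested blocks. They do not cover individual outliers, or levels that relax continuously in time as in the stochastic differential equations of univariate H theory.

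## Appendix: Derivation of the tail asymptotics

We prove (20). Write $\alpha$ for $\alpha^\infty$, and let $\Pi(x)=\mathbb E\,\#\{j:\alpha_j>x\}$.

*One eigenvalue carries the tail.* Let $Z=\sum_j\alpha_j\eta_j\eta_j^\top$ in dimension $d=2$. As the limit in law of $Z_N$, it satisfies

$$Z\overset d=\sum_{j\le b}Z_j',\qquad Z_j'=\vartheta\,W_j^{1/2}Z^{(j)}W_j^{1/2},$$

with independent multipliers $W_j$ and independent copies $Z^{(j)}$ of $Z$. For positive semidefinite $2\times2$ matrices,

$$\det\sum_jZ_j'\le\max_j\det Z_j'+U,\qquad U=2\sum_{i<j}\operatorname{tr}Z_i'\,\operatorname{tr}Z_j'.$$

Indeed, each mixed term of the determinant is at most the product of the two traces, and so is the smaller of any two determinants. By (25) and independence, $\mathbb EU^r<\infty$ for $r<\kappa$.

Put $D=\vartheta^2\Delta_2$. By (23), we can choose $0<r'<\kappa/2<r<\kappa$ and $\epsilon>0$ such that

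$$\gamma:=(1+\epsilon)^r\,b\,\mathbb E\max(D^r,D^{r'})<1.$$

For $L>0$ let $\phi(x)=\min(x^r,L^{r-r'}x^{r'})$. This function is nondecreasing and satisfies

$$\phi(ax)\le\max(a^r,a^{r'})\,\phi(x),\qquad\phi(x+u)\le(1+\epsilon)^r\phi(x)+(1+1/\epsilon)^ru^r.$$

Therefore

$$\mathbb E\phi(\det Z)\le\gamma\,\mathbb E\phi(\det Z)+(1+1/\epsilon)^r\,\mathbb EU^r.$$

The left side is finite because $2r'<\kappa$. Letting $L\to\infty$ gives $\mathbb E(\det Z)^r<\infty$.

Now $\det Z=\sum_{i<j}\alpha_i\alpha_j\det(\eta_i,\eta_j)^2$, so (24) gives $\mathbb E\,e_2(\alpha)^r<\infty$. Since $t_1(\alpha)^2\le2e_2(\alpha)$,

$$\mathbb E\,t_1(\alpha)^{2r}<\infty,\qquad 2r>\kappa.\tag{A1}$$

*The tail of $\Pi$.* We have $Y\overset d=\alpha_1\eta_1^2+\sum_{j\ge2}\alpha_j\eta_j^2$ with scalar $\eta_j$. By (A1) and (24), the last sum has a finite moment of order $2r>\kappa$. Hence (25) gives $\mathbb P(\alpha_1\eta_1^2>x)\sim\mathbb P(Y>x)$.

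We use the converse of Breiman's lemma [26]. Let $V_1,V_2\ge0$ be independent, and let the tail of $V_1V_2$ be regularly varying of index $-\kappa$. Suppose that $V_2$ has a finite moment of some order above $\kappa$, and that $\mathbb EV_2^{\kappa+is}\ne0$ for all real $s$. Then $\mathbb P(V_1>x)\sim\mathbb P(V_1V_2>x)/\mathbb EV_2^\kappa$. This applies to $V_2=\eta_1^2$, because the gamma function has no zeros.

For $x\ge1$, the number of $j\ge2$ with $\alpha_j>x$ is at most $X\,\mathbf 1\{t_1(\alpha)>x\}$, where $X=\sum_j\min(1,\alpha_j)$. By Sec. IV B and Fatou's lemma, $X$ has all moments. Hölder's inequality and (A1) show that the expected number is $O(x^{-s})$ for some $s>\kappa$. Thus

$$\Pi(x)\sim\frac{\mathbb P(Y>x)}{\mathbb E|\eta|^{2\kappa}}.\tag{A2}$$

*The tail of $\rho$.* For $\Sigma_0=\mathbf 1$, Eq. (14) reads $c_NC\overset d=G\operatorname{diag}(a)G^\top$. We use two standard Gaussian bounds [27]. First,

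$$\mathbb E\|G\operatorname{diag}(a)^{1/2}\|\le\sqrt{p\max_ta_t}+\sqrt{\textstyle\sum_ta_t}.$$

Second, a $p\times k$ Gaussian matrix with $k\le p$ has expected least singular value at least $\sqrt p-\sqrt k$. Both quantities are Lipschitz in $G$, so they concentrate.

Fix a large continuity point $x$ of $\Pi$. By (H3) and the law of large numbers, the number of weights above $x/M$, divided by $p$, tends to $\Pi(x)/Q$. The other weights contribute a matrix whose norm is asymptotically at most

$$\Big(\sqrt{Qx}+\sqrt{\mathbb E\textstyle\sum_j\min(\alpha_j,x)}\Big)^2.$$

By dominated convergence, this is $Qx(1+o(1))$ as $x\to\infty$. Interlacing shows that $\rho$ has mass at most $\Pi(x)/Q$ above this value.

Conversely, the large weights alone contribute a matrix whose nonzero eigenvalues are asymptotically at least

$$Qx\big(1-\sqrt{\Pi(x)/Q}\big)^2=Qx(1-o(1)).$$

So $\rho$ has mass at least $\Pi(x)/Q$ at or above this value.

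Since $\Pi$ is regularly varying, the two bounds and (A2) give

$$\rho\big((\lambda,\infty)\big)\sim\frac1Q\,\Pi\Big(\frac\lambda Q\Big)\sim\frac{Q^{\kappa-1}}{\mathbb E|\eta|^{2\kappa}}\,\mathbb P(Y>\lambda).$$

With (25), this proves (20). ∎
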